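# Small Basis-Frames for the Parametric Submodular Intersection Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige and Nagano showed that the intersection problem on a pair of continuous strong-map sequences of submodular functions on $n$ elements is solved, for all parameter values at once, by two basis-frames of at most $n$ total orders each. We reduce the number of orders. Suppose that the sequences are sums of integer-valued strong-map sequences on at most $b$ elements each, and that their second differences are bounded by $U$. For fixed $b$, we show that $O((U+\log n)\log n)$ orders give exact optimal solutions for all parameter values. If, moreover, each element shares a summand with at most $\Delta$ others, then $(b\Delta U)^{O(b)}$ orders suffice, independently of $n$. In the first bound, the dependence on $U$ is optimal up to logarithmic factors, and neither integrality nor the restriction on $b$ can be dropped. For arbitrary strong-map sequences, we remove the continuity assumption and determine, within a factor of four, the worst-case error of frames with $N$ orders relative to the widths of the base polyhedra.

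## 1 Introduction

Submodular intersection is a common generalization of matroid intersection and submodular function minimization [3, 5]. Its instances often come in families that depend monotonically on a parameter, and one then wants a single short description of optimal solutions to all of them. This paper asks how short that description can be.

For two polymatroids, one of them scaled by the parameter, Nakamura [14] found such a description in a universal pair of bases. Iwata, Murota, and Shigeno [10] extended the parametric maximum flow algorithm of [7] to strong-map sequences. For these sequences, Fujishige and Nagano [6] introduced *basis-frames*, which are convex combinations of total orders on the ground set $V$. Through the greedy algorithm, a frame selects a base from every base polyhedron. They proved that two frames, each with at most $n=|V|$ orders, solve a continuous parametric problem for every parameter value. We know of no later improvement of this bound.

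The number $n$ comes from Carathéodory's theorem, and the familiar variants of that theorem do not lower it. The integer version of Gijswijt and Regts [8] again has $n$ terms, and the approximate versions [13] do not give exact solutions. Artstein-Avidan, Falah, and Slomka [1] showed that a point of a zonotope is an infinite convex combination of vertices with geometrically decreasing weights. We will extend their result and then make the expansion terminate.

Our main theorem replaces $n$ by a polylogarithmic bound for integral problems whose summands have boundedly many elements and whose second differences are bounded. If the degrees are also bounded, it replaces $n$ by a constant. For instance, $O(\log n)$ orders serve an entire monotone sequence of minimum cut problems with integer capacities, provided that the capacities between inner nodes are bounded. For unrestricted data, where no exact bound below $n$ is possible, we give an approximation guarantee of order $1/N$ for frames with $N$ orders.

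Section 2 collects the facts on submodular functions that we use. Section 3 describes the parametric problem and the quantities in our bounds. Section 4 states and proves the structure theorem and gives lower bounds.

## 2 Preliminaries

The standard facts in this section can be found in [5, 15].

### 2.1 Basic Definitions

Let $|V|=n\ge2$. All submodular functions are real-valued and vanish at $\emptyset$. We write $x(X)=\sum_{v\in X}x(v)$, and $\chi_v$ for the unit vector of $v$. For a submodular function $f$ on $V$, let
$$\mathbf P(f)=\{x\in\mathbb R^V: x(X)\le f(X)\ (X\subseteq V)\},\qquad \mathbf B(f)=\{x\in\mathbf P(f):x(V)=f(V)\}.$$
A function on $E\subseteq V$ is also regarded as a function on $V$, through $X\mapsto X\cap E$. Vectors on $E$ are extended by zeros.

The *marginals* and the *second differences* of $f$ are
$$f(v\mid X)=f(X+v)-f(X),\qquad \partial_{uv}f(X)=f(u\mid X)-f(u\mid X+v)\ge0,$$
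where $u,v\notin X$ are distinct. On $\mathbf B(f)$, the coordinate $v$ ranges over $[f(v\mid V-v),f(v\mid\emptyset)]$. The length of this interval is the *width* of $f$ at $v$. It is at most $(n-1)k$ if all second differences are at most $k$.

For $X\subset Y$, the *minor* $f_X^Y$ is the function $Z\mapsto f(Z\cup X)-f(X)$ on $Y\setminus X$. A total order $\prec$ generates the vector $y^\prec(f)$ whose coordinate $v$ is $f(v\mid\{u:u\prec v\})$.

**Lemma 1** *Let $f$ and $f'$ be submodular.*

(i) *The vectors $y^\prec(f)$ are exactly the vertices of $\mathbf B(f)$, called the extreme bases.*

(ii) *Let $\emptyset=X_0\subset\dots\subset X_d=V$ be the upper level sets of $\pi\in\mathbb R^V$. The face of $\mathbf B(f)$ maximizing $\pi$ is $\bigoplus_\ell\mathbf B(f_{X_{\ell-1}}^{X_\ell})$.*

(iii) *$\mathbf B(f+f')=\mathbf B(f)+\mathbf B(f')$. If $f$ and $f'$ are integer-valued, every integer point of this sum is a sum of integer points of the two summands.*

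We write $f\to f'$, and speak of a *strong map*, if $f(v\mid X)\ge f'(v\mid X)$ for all $X$ and $v\notin X$. Equivalently, $f-f'$ is nondecreasing. The minimizers of a submodular function are closed under union and intersection.

**Lemma 2 (Topkis [16])** *If $f\to f'$, then the minimal minimizer of $f'$ contains that of $f$.*

A *basis-frame*, or *frame*, of *size* $N$ is a list $T=(\lambda_i,\prec_i)_{i=1}^N$ of total orders with weights $\lambda_i\ge0$ summing to $1$. It selects the base
$$T(f)=\sum_i\lambda_i\,y^{\prec_i}(f)\in\mathbf B(f).$$
Reversing every order of $T$ gives a frame $T^*$.

### 2.2 The submodular intersection problem

**Theorem 3 (Edmonds [3])** *For submodular functions $\rho$ and $\sigma$,*
$$\max\{x(V):x\in\mathbf P(\rho)\cap\mathbf P(\sigma)\}=\min\{\rho(X)+\sigma(V\setminus X):X\subseteq V\}.$$

Put $f(X)=\rho(X)+\sigma(V\setminus X)-\sigma(V)$. Then
$$f(v\mid X)=\rho(v\mid X)-\sigma(v\mid V\setminus(X+v)), \tag{1}$$
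so $T(f)=T(\rho)-T^*(\sigma)$ for every frame $T$. The coordinatewise minimum $T(\rho)\wedge T^*(\sigma)$ lies in $\mathbf P(\rho)\cap\mathbf P(\sigma)$. By Theorem 3, its value falls short of the maximum by exactly
$$\min_X f(X)-\sum_{v\in V}\min\{0,T(f)(v)\}. \tag{2}$$

## 3 The Parametric Submodular Intersection Problem

Let $K$ be any nonempty linearly ordered set. Let $\rho_\tau,\sigma_\tau$ $(\tau\in K)$ be submodular functions on $V$ with
$$\rho_\tau\to\rho_{\tau'}\quad\text{and}\quad\sigma_{\tau'}\to\sigma_\tau\qquad(\tau<\tau'). \tag{3}$$
The parametric problem is
$$\max\{x(V):x\in\mathbf P(\rho_\tau)\cap\mathbf P(\sigma_\tau)\}\qquad(\tau\in K). \tag{4}$$
Put $f_\tau(X)=\rho_\tau(X)+\sigma_\tau(V\setminus X)-\sigma_\tau(V)$. By (1), we have $f_\tau\to f_{\tau'}$ for $\tau<\tau'$.

Let $\delta_\tau(T)\ge0$ be the error (2) for $f=f_\tau$. We call $T$ *universal* if $\delta_\tau(T)=0$ for all $\tau$, that is, if $T(\rho_\tau)\wedge T^*(\sigma_\tau)$ is always optimal for (4).

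The result to be improved is the following.

**Theorem 4 (Fujishige and Nagano [6, Theorem 10])** *If $K$ is a real interval and $\rho_\tau,\sigma_\tau$ are continuous in $\tau$, then there are frames $T_1,T_2$, each of size at most $n$, such that $T_1(\rho_\tau)\wedge T_2(\sigma_\tau)$ is optimal for all $\tau\in K$.*

For an integer $b\ge2$, we say that the problem has *arity $b$* if
$$\rho_\tau=\sum_{E\in\mathcal E}\rho_{\tau,E},\qquad\sigma_\tau=\sum_{E\in\mathcal E}\sigma_{\tau,E}, \tag{5}$$
where $\mathcal E$ is a family of sets of size at most $b$ and, for each $E$, the terms $\rho_{\tau,E},\sigma_{\tau,E}$ are submodular functions on $E$ satisfying (3). Every problem has arity $n$. We may assume that $\mathcal E$ contains all singletons. Given (5), we use the following terminology.

- The problem is *integral* if all terms in (5) are integer-valued.
- $U$ denotes a positive integer bounding the second differences of all $f_\tau$. One may add such bounds for $\rho_\tau$ and $\sigma_\tau$. Modular terms do not contribute to $U$.
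- $\Delta$ denotes a positive integer such that each element shares a member of $\mathcal E$ with at most $\Delta$ other elements.

**Discrete sequences.** Finite sets $K$ are the setting of [10], and [6] treats them by interpolation. Integrality is meant for discrete sequences, since a continuous integer-valued family on an interval is constant. None of our bounds depends on $|K|$.

**Parametric minimum cuts.** Let $V$ be the set of inner nodes of a network with source $s$. As in [7], let the source capacities be nondecreasing in $\tau$, the sink capacities nonincreasing, and the inner capacities $c(u,v)$ fixed. Let $\rho_\tau(X)$ be the capacity of the cut $X+s$ minus that of the cut $\{s\}$, and let $\sigma_\tau=0$. This problem has arity $2$. With integer capacities it is integral, and $U$ need only bound the sums $c(u,v)+c(v,u)$.

**Lexicographically optimal bases.** For a positive vector $a$, the choice $K=\mathbb R$, $\rho_\tau=\rho$, $\sigma_\tau=\tau a$ gives the problem of [4]. This is the basic example with a continuous parameter.

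## 4 Structure Theorem

### 4.1 Main Result

All constants implied by $O(\cdot)$ below are absolute.

**Theorem 5** *Consider a problem (4) of arity $b$ on any linearly ordered set $K$.*

(a) *There is a universal frame of size at most $n$ whose weights satisfy*
$$\sum_{i>j}\lambda_i\le(1-1/b)^j\qquad(j\ge1). \tag{6}$$

(b) *If the problem is integral, with second differences bounded by $U$, there is a universal frame of size at most*
$$2^{O(b)}(U+\log n)\log n .$$
*For $b=2$, size $O(U+\log n)$ suffices.*

(c) *Under the assumptions of* (b), *there is also a universal frame of size at most*
$$(2b^2\Delta^2)^{b+1}(2b^3U)^{2b}=(b\Delta U)^{O(b)}.$$

Part (a) with $b=n$ contains Theorem 4, without continuity and with $T_2=T_1^*$. Parts (b) and (c) are the main contribution. The proof of (b) also gives a sublinear bound for a continuous parameter.

**Corollary 6** *Let $\rho$ be an integer-valued sum of submodular functions on at most $b$ elements each, with second differences at most $U$. Let $a$ be a positive integer vector and $\Lambda=a(V)$. Then the problem with $\rho_\tau=\rho$ and $\sigma_\tau=\tau a$ $(\tau\in\mathbb R)$ has a universal frame of size at most $2^{O(b)}(U+\sqrt\Lambda\log\Lambda)\log n$.*

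For $a=\mathbf 1$ and fixed $b$ and $U$, this is $O(\sqrt n\log^2n)$. We will see that the exponent $1/2$ is optimal.

For unrestricted data, small frames still give good approximations. Let $w_\tau(v)$ be the width of $f_\tau$ at $v$, which is the sum of the widths of $\rho_\tau$ and $\sigma_\tau$ at $v$.

**Theorem 7** *For every problem (4) and every $N\ge1$, there is a frame $T$ of $N$ equally weighted orders such that*
$$\delta_\tau(T)\le w_\tau(V)/N\qquad(\tau\in K).$$
*If the problem has arity $b$, there is also a frame $T$ of size at most $N$ with $\delta_\tau(T)\le(1-1/b)^Nw_\tau(V)$ for all $\tau\in K$.*

The error at $\tau$ depends only on the widths at that same $\tau$, although the frame is fixed.

### 4.2 Representation by few orders

We first reduce the parametric problem to representing the origin in one base polyhedron. We then construct short representations.

#### Reduction to a single function

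The reduction follows the block decomposition of [6]. The additional requirement here is to preserve integrality, arity, and small second differences.

Suppose that $(f_\tau)_{\tau\in K}$ is extended to a strong-map sequence $(h_t)$ on a linearly ordered set containing $K$. Suppose also that there are sets $\emptyset=X_0\subset\dots\subset X_d=V$ and parameters $t_1\le\dots\le t_d$ such that both $X_{\ell-1}$ and $X_\ell$ minimize $h_{t_\ell}$. We then call
$$g=\sum_{\ell=1}^d(h_{t_\ell})_{X_{\ell-1}}^{X_\ell}$$
a *critical function*. Its $\ell$th summand is nonnegative and vanishes at its ground set $C_\ell=X_\ell\setminus X_{\ell-1}$. Hence $0\in\mathbf B(g)$.

A frame is *sorted* if each of its orders lists $C_1,\dots,C_d$ in this succession. Sorting a frame $T$, while keeping the orders within each $C_\ell$, does not change $T(g)$.

**Lemma 8** *Let $T$ be sorted, let $\tau\in K$, and let $X$ be the union of the sets $C_\ell$ with $t_\ell\le\tau$. Put $x=T(f_\tau)$. Then $x\le T(g)$ on $X$ and $x\ge T(g)$ on $V\setminus X$. Moreover,*
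$$\delta_\tau(T)\le\sum_{v\in X}\max\{0,x(v)\}+\sum_{v\notin X}\max\{0,-x(v)\}. \tag{7}$$
*In particular, $T$ is universal if $T(g)=0$.*

PROOF: On $C_\ell$ we have $T(g)=T(h_{t_\ell})$, so the first assertion follows from the strong maps. The set $X$ is an initial segment of every order of $T$. Therefore $\min f_\tau\le f_\tau(X)=x(X)$, and substitution in (2) gives (7). □

**Lemma 9** *If $K$ is finite, there is a critical function $g=\sum_{E\in\mathcal E}g_E$ with each $g_E$ submodular on $E$. If the problem is integral, $g$ can also be chosen integer-valued, with second differences at most $2bU$.*

PROOF: By (5), $(f_\tau)$ is a sum of strong-map sequences on the sets $E\in\mathcal E$. Take a large integer $M$. Prepend the first function plus $M|X|$, and append the last function minus $M|X|$. The new end functions have the unique minimizers $\emptyset$ and $V$, respectively.

Both extensions below consist of sums of submodular functions on the sets $E$. Minors can be taken term by term, so $g$ will have this form too.

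For the first assertion, interpolate linearly. By Lemma 2, the minimal minimizer takes values $\emptyset=X_0\subset\dots\subset X_d=V$ on consecutive intervals. Let $t_\ell$ be the common endpoint of the intervals of $X_{\ell-1}$ and $X_\ell$. By continuity, both sets minimize $h_{t_\ell}$.

In the integral case, we instead pass from each function to the next by changing one term at a time. Let $\varphi\to\varphi'$ be the old and new terms on $E$, and put
$$\mu(v)=\min_X\{\varphi(v\mid X)-\varphi'(v\mid X)\}\ge0.$$
Subtract $\mu$ from $\varphi$, one unit vector at a time, to reach $\psi=\varphi-\mu$. We have $\psi\to\varphi'$, so $\eta=\psi-\varphi'$ is nondecreasing. Continue through the Higgs lifts (cf. [9])
$$\psi_j=\min\{\psi,\varphi'+j\},\qquad j=\eta(E),\dots,1,0.$$
These functions are submodular. The inequality for $X,Y$ is clear when the same function attains the minimum at both sets. Otherwise it follows from
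$$\psi(X)+\varphi'(Y)+j=\varphi'(X)+\varphi'(Y)+\eta(X)+j\ge\psi(X\cap Y)+\varphi'(X\cup Y)+j.$$
The difference $\psi_j-\psi_{j-1}$ is the indicator of $\eta\ge j$, so $\psi_j\to\psi_{j-1}$.

We next bound the second differences. Those of $\psi$ and $\varphi'$ are at most $U$. For each $v$, the marginals of either function therefore span an interval of length at most $(b-1)U$. The two intervals meet, by the choice of $\mu(v)$. Since $\psi\to\psi_j\to\varphi'$, their union contains all marginals of $\psi_j$ at $v$. Thus $\psi_j$ has second differences at most $2(b-1)U$. The terms already changed contribute at most $U$ in total, and so do the terms not yet changed. The sum is at most $2bU$.

We have obtained an integer-valued sequence $h_0\to h_1\to\cdots$ in which the value at $V$ drops by at most $1$ in each step. Let $Y\subseteq Y'$ be the minimal minimizers of $h_j$ and $h_{j+1}$. Then
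$$h_j(Y')-h_j(Y)\ \ge\ 0\ \ge\ h_{j+1}(Y')-h_{j+1}(Y).$$
The two outer integers differ by at most $1$, because $h_j-h_{j+1}$ takes values in $\{0,1\}$. So one of them is zero, and $Y,Y'$ both minimize $h_j$ or both minimize $h_{j+1}$. The steps with $Y\ne Y'$ give the required chain and parameters. Every second difference of $g$ is zero or a second difference of some $h_j$. □

#### Extracting a vertex of large weight

The case $b=2$ of the next lemma is Corollary 1.3 of [1]. For general $b$ we use exponential tilting, the construction behind the entropic barrier [2].

**Lemma 10** *Let $P=P_1+\dots+P_m$, where each $P_j$ is a polytope of dimension at most $b-1$. Every $x\in P$ can be written as*
$$x=\tfrac1b\,y+\bigl(1-\tfrac1b\bigr)x',$$
*where $y$ is a vertex of $P$ and $x'\in P$.*

PROOF: The points of this form make up a closed set, so we may assume that $x$ is in the relative interior of $P$. Let $\nu_j$ be the uniform probability measure on $P_j$. The convolution $\nu$ of these measures has support $P$. On the linear space $L$ parallel to $P$, consider the convex function
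$$\Phi(\theta)=\log\int e^{\langle\theta,z-x\rangle}d\nu(z)=\sum_j\log\int e^{\langle\theta,z\rangle}d\nu_j(z)-\langle\theta,x\rangle.$$
It tends to infinity along every ray from the origin, so it has a minimizer $\theta$. Let $z_j$ be the mean of the probability measure proportional to $e^{\langle\theta,z\rangle}d\nu_j(z)$. The gradient $\sum_jz_j-x$ lies in $L$ and is orthogonal to $L$. Hence $x=\sum_jz_j$.

Choose a vertex $y$ of $P$ maximizing $\theta$, and write $y=\sum_jy_j$ with $y_j\in P_j$. Each $y_j$ maximizes $\theta$ on $P_j$. We claim that
$$z_j\in y_j+(1-1/b)(P_j-y_j). \tag{8}$$
This is trivial if $P_j$ is a point. Otherwise, let $d=\dim P_j$ and use polar coordinates at $y_j$. Write $z=y_j+t(z'-y_j)$, where $z'$ is the last point of $P_j$ on the ray through $z$.

Conditional on the ray, $t\in[0,1]$ has density proportional to $t^{d-1}e^{-\alpha t}$, where $\alpha=\langle\theta,y_j-z'\rangle\ge0$. Multiplying a density by a nonincreasing function and renormalizing cannot increase its mean. Thus the mean of $t$ is at most $d/(d+1)\le1-1/b$. Every conditional mean of $z$ therefore lies in the convex set in (8), and so does $z_j$. Summing (8) over $j$ proves the lemma. □

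**Lemma 11** *Let $g$ be a sum of submodular functions on at most $b$ elements each. Every $x\in\mathbf B(g)$ equals $T(g)$ for some frame $T$ of size at most $n$ satisfying (6).*

PROOF: The minimal face $F$ containing $x$ is a sum of faces of the base polyhedra of the terms, so Lemma 10 applies to $F$. If $F$ is a point, we are done. Otherwise, take $y$ from that lemma and follow the ray from $y$ through $x$ to its last point $x''$ in $F$. Then $x=\lambda y+(1-\lambda)x''$ with $\lambda\ge1/b$, and $x''$ lies in a face of smaller dimension. Repeat with $x''$, and note that $\dim\mathbf B(g)\le n-1$. □

#### Exact representations of logarithmic size

Iterating Lemma 10 approximates a base very quickly. To make the representation exact, we reserve a little weight for a few box-shaped faces, which then absorb the remaining error.

**Lemma 12** *Let $g$ be a sum of submodular functions on at most $b$ elements each, with $0\in\mathbf B(g)$. Let $D,k$ be positive integers such that $Dg$ is integer-valued and the second differences of $g$ lie in $\{0,\dots,k\}$. Then $T(g)=0$ for a frame of size at most $2^{O(b)}(k+\log(nD))\log n$. For $b=2$, size $O(k+\log(nD))$ suffices.*

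PROOF: *Step 1: Passing to a face.* Take a maximal chain of sets on which $g$ vanishes, and replace $g$ by the sum of the successive minors. This preserves the hypotheses and replaces $\mathbf B(g)$ by a face. Call the ground sets of the minors *blocks*.

Every base now sums to zero on each block. By maximality of the chain,
$$g(X)\ge1/D\quad\text{unless $X$ is a union of blocks.} \tag{9}$$
Any two bases have $\ell_1$-distance at most $n^2k$.

Let $G$ be the graph in which $uv$ is an edge if $\partial_{uv}g$ is not identically zero. If $u$ and $v$ are nonadjacent, the marginal of $u$ does not depend on the presence of $v$. The same holds for each term of $g$, since the terms have nonnegative second differences.

The components of $G$ are exactly the blocks. Indeed, no edge joins two blocks. If a block $C$ split into nonempty parts $C',C''$ with no edge between them, then $g(C')+g(C'')=g(C)=0$, contrary to (9).

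*Step 2: Boxes.* Fix a depth-first search forest of $G$, and write $p(u)$ for the parent of a nonroot $u$. Children of the same element are nonadjacent in $G$. The *star* of $v$ consists of its center $v$ and the children of $v$. An *arrangement* $A$ is an ordered partition of $V$ into stars and singletons.

If the star of $p(u)$ is a part of $A$, and $X$ is the union of the earlier parts, put $c_{A,u}=\partial_{u\,p(u)}g(X)$. For all other nonroots $u$, put $c_{A,u}=0$.

Let $y_A$ be generated by an order that refines $A$ and puts each center first in its star. Now move any collection of children just ahead of their centers. Since siblings are nonadjacent, each moved child $u$ gains exactly $c_{A,u}$, and the other children are unaffected. The total on each part is fixed, so the center loses what its children gain. Consequently,
$$y_A+\sum_u\varepsilon_u\,c_{A,u}(\chi_u-\chi_{p(u)}) \tag{10}$$
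is an extreme base whenever all $\varepsilon_u\in\{0,1\}$. It is a base whenever all $\varepsilon_u\in[0,1]$.

*Step 3: Few boxes cover the forest.* We claim that there are $m=\lceil8^b\ln n\rceil$ arrangements such that each nonroot $u$ has $c_{A,u}\ge1$ in at least one of them.

Mark each element independently with probability $1/2$. Use the star of an element if that element is marked and its parent, if any, is unmarked. These stars are disjoint. Place each remaining element before all the stars or after all of them, independently and with equal probabilities. Complete the arrangement arbitrarily.

Fix a nonroot $u$ and put $v=p(u)$. Some term $\gamma$ of $g$, on a set $E$, has $\partial_{uv}\gamma(S)>0$ for some $S$. Let $W$ be the set of neighbors of $u$ in $E-v$. Then $|W|\le b-2$, and $\partial_{uv}\gamma(X)$ depends only on $X\cap W$. No element of $W$ is a child of $v$.

Consider the event that $v$ is marked, while its parent, the elements of $W$, and their parents are all unmarked. None of the latter elements is $v$, so this event has probability at least $2^{-(2b-2)}$. On this event, the star of $v$ is used and no element of $W$ lies in a used star. With conditional probability at least $2^{-(b-2)}$, the elements of $W$ placed before the stars are exactly those of $S\cap W$. Then $c_{A,u}$ is a positive integer.

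Thus $c_{A,u}\ge1$ with probability at least $8^{-b}$. In $m$ independent trials, a given $u$ is missed with probability at most $1/n$. There are fewer than $n$ nonroots, so the claim follows.

For $b=2$, the set $W$ is empty and we can take $m=2$. One arrangement uses the stars centered at even depth, and the other uses those centered at odd depth.

*Step 4: Absorbing the error.* For each of the $m$ arrangements, let $z_A$ be the point (10) with all $\varepsilon_u=1/2$. Put
$$R=n^2kD,\qquad x=-\frac1{mR}\sum_Az_A.$$
Since $0$ is a base, $\|z_A\|_1\le n^2k$, and hence $\|x\|_1\le1/D$. Also, $x$ sums to zero on each block. By (9), $x\in\mathbf B(g)$.

Apply Lemma 10 successively $J=\lceil b\ln(2mR^2)\rceil$ times, starting from $x$. Replace the final remainder by the last vertex extracted. This gives a convex combination $\tilde x$ of $J$ extreme bases, with weights in $b^{-J}\mathbb Z$, such that $\|x-\tilde x\|_1\le(1-1/b)^JR$. The vector
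$$\zeta=mR(x-\tilde x)=-\sum_Az_A-mR\tilde x$$
satisfies $\|\zeta\|_1\le1/2$. It lies in $(2Db^J)^{-1}\mathbb Z^V$ and sums to zero on each block. Writing $V_u$ for the subtree rooted at $u$, we therefore have
$$\zeta=\sum_{u\text{ nonroot}}\zeta(V_u)(\chi_u-\chi_{p(u)}).$$

For each nonroot $u$, choose one arrangement with $c_{A,u}\ge1$, and change its coefficient $\varepsilon_u$ to $1/2+\zeta(V_u)/c_{A,u}\in[0,1]$. The resulting points $z'_A$ of the form (10) satisfy
$$\sum_Az'_A+mR\tilde x=0. \tag{11}$$

*Step 5: Counting orders.* All coefficients $\varepsilon_u$ are multiples of $1/M$, where
$$M=2Db^J\operatorname{lcm}(1,\dots,k).$$
Put $r=\lceil\log_2(M+1)\rceil$. The $r$ numbers
$$1,\ 2,\ \dots,\ 2^{r-2},\ M-2^{r-1}+1$$
sum to $M$, and every integer from $0$ to $M$ is a subset sum of them. Choosing such a subset for each $M\varepsilon_u$ expresses $\varepsilon$ as a convex combination of $r$ zero-one vectors. Hence each $z'_A$ is a convex combination of $r$ extreme bases.

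By (11), the origin is a convex combination of at most $J+mr$ extreme bases. Chebyshev's estimate $\log\operatorname{lcm}(1,\dots,k)=O(k)$ gives
$$J+mr=O\bigl(m(k+b\log b\cdot\log(mnkD))\bigr).$$
Both bounds follow. □

#### Exact representations of size independent of $n$

In the preceding proof, the reserved weight decreases with $n$. When degrees are bounded, we can instead arrange that small faces outweigh large ones term by term. One application of Lemma 10 then disposes of all the large ones.

**Lemma 13** *Let $g=\sum_{E\in\mathcal E}g_E$ be integer-valued, with each $g_E$ submodular on $E$ and $|E|\le b$. Let $\Delta$ be as in Section 3. Suppose that $0\in\mathbf B(g)$ and that the second differences of $g$ are at most a positive integer $k$. Then $T(g)=0$ for a frame of size at most $(2b^2\Delta^2)^{b+1}(b^2k)^{2b}$.*

PROOF: *Step 1: A family of faces.* Let $H$ be the graph joining elements that lie in a common member of $\mathcal E$. Choose a prime $q$ with $b^2\Delta^2<q\le2b^2\Delta^2$. Greedily color $V$ with elements of $\mathbb F_q$ so that distinct elements within distance two in $H$ get different colors.

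Let $I$ be the set of the $q^{b+1}$ polynomials over $\mathbb F_q$ of degree at most $b$. For $i\in I$, let $\xi_i(v)\in\{0,\dots,q-1\}$ be the value of $i$ at the color of $v$. For uniformly random $i$, the values at any $b+1$ distinct colors are independent and uniform [11].

Consider the feasible linear program
$$\max\Bigl\{\sum_{i\in I}\langle\xi_i,y_i\rangle:\ y_i\in\mathbf B(g),\ \sum_{i\in I}y_i=0\Bigr\}.$$
By duality, there is $\theta\in\mathbb R^V$ such that, in an optimal solution, each $y_i$ maximizes $\pi_i=\theta+\xi_i$ over $\mathbf B(g)$. Let $F_i$ be the face maximizing $\pi_i$. Then $0\in\sum_iF_i$.

By Lemma 1, $F_i$ is a sum of *pieces* $\mathbf B((g_E)_A^{A\cup S})$. There is one piece for each $E$ and each nonempty level set $S$ of $\pi_i$ on $E$, with $A$ the set of elements of $E$ at higher levels. The triple $(E,A,S)$ is the *type* of the piece. Pieces of the same type are equal polytopes.

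A *cluster* of $i$ is a component of the subgraph of $H$ induced by a level set of $\pi_i$. The set $S$ of each piece lies in one cluster. The pieces in a cluster $C$ add up to $\mathbf B(g_{i,C})$, where $g_{i,C}=g_Y^{Y\cup C}$ and $Y$ consists of all elements at higher levels. Thus
$$F_i=\bigoplus_C\mathbf B(g_{i,C}),$$
and each $g_{i,C}$ is integer-valued. Call $C$ *small* if $|C|\le b$, and *large* otherwise.

*Step 2: Large clusters are rare.* Fix a type $(E,A,S)$. Whether it occurs for $i$ depends only on the restriction of $\xi_i$ to $E$. Condition on a restriction for which it occurs.

If $S$ lies in a large cluster, some neighbor $v\notin E$ of $S$ has the same level as $S$. There are at most $b\Delta$ candidates $v$. Each has a color different from all colors on $E$, so it has that level with conditional probability at most $1/q$. Hence at most a fraction $b\Delta/q\le1/b$ of the pieces of any given type lie in large clusters.

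*Step 3: Rounding the large clusters.* Over all $i$, let $P$ be the sum of the pieces in large clusters, and let $Z$ be the sum of those in small clusters. Each type occurs at least $b-1$ times as often in $Z$ as in $P$. Therefore $Z=Z'+(b-1)P$ for some polytope $Z'$. The pieces have dimension at most $b-1$, so Lemma 10 gives
$$0\in Z+P=Z'+bP=Z+\operatorname{vert}(P).$$

Choose a vertex $y$ of $P$ with $-y\in Z$. It is a sum of vertices $x_{i,C}$ of the polyhedra $\mathbf B(g_{i,C})$ with $C$ large, so it is integral. By Lemma 1(iii), $-y$ is a sum of integer points $x_{i,C}\in\mathbf B(g_{i,C})$ with $C$ small. Altogether, $\sum_{i,C}x_{i,C}=0$.

*Step 4: Common weights for the small clusters.* For small $C$, write $x_{i,C}$ as a convex combination of at most $b$ affinely independent vertices. Their differences are integer vectors with entries of absolute value at most $bk$. By Cramer's rule, the coefficients have a common denominator at most $Q=(b^2k)^b$.

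Cut $[0,1]$ at all fractions with denominator at most $Q$. There are at most $Q^2$ intervals. The coefficients of each $x_{i,C}$ are the total lengths of consecutive groups of these intervals, so each interval selects one vertex for each small cluster. For a large cluster, let every interval select $x_{i,C}$.

For each $i$ and each interval, the selected vertices form a vertex of $F_i$, and hence of $\mathbf B(g)$. Give it the length of the interval divided by $|I|$ as its weight. This represents the origin with at most $q^{b+1}Q^2$ extreme bases. □

#### Frames with equal weights

The next argument rounds along a forest, in the spirit of Lenstra, Shmoys, and Tardos [12].

**Lemma 14** *Let $g$ be submodular with $0\in\mathbf B(g)$, and let $N\ge1$. There is a frame $T$ of $N$ equally weighted orders with the following property. For each $v$, each of the inequalities $T(g)(v)\ge0$ and $T(g)(v)\le0$ can be achieved by changing at most one order.*

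PROOF: Take a vertex $(y_1,\dots,y_N)$ of the polytope
$$\Bigl\{(y_1,\dots,y_N)\in\mathbf B(g)^N:\sum_iy_i=0\Bigr\}.$$
For each $i$, take a maximal chain of minimizers of $g-y_i$, and call its successive differences the *cells* of $i$. No minimizer separates two elements $u,v$ of one cell. Hence $y_i\pm\varepsilon(\chi_u-\chi_v)\in\mathbf B(g)$ for small $\varepsilon>0$.

The incidence graph between $V$ and the cells of all indices is a forest. Indeed, along a cycle we could make such a transfer in each cell, in either direction, while keeping $\sum_iy_i$ fixed. The perturbation is nonzero because cells of the same index are disjoint. This contradicts the choice of a vertex.

Each $\prec_i$ will list the cells of $i$ in chain order. The marginal of $v$ then depends only on the order inside its cell. It is at least $y_i(v)$ if $v$ is first there, and at most $y_i(v)$ if $v$ is last. Thus the sum $s(v)$ of its $N$ marginals is nonnegative if $v$ is first in all its cells, and nonpositive if it is last in all of them.

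Root each tree at an element, and process the elements downward. When $v$ is reached, only its parent cell, if any, has been ordered. Put $v$ last in all its child cells, and order their other elements arbitrarily. Then switch $v$ to first place in these cells, one cell at a time, stopping as follows.

- If $s(v)\ge0$ initially, make no switch. Putting $v$ last in the parent cell, if there is one, would give $s(v)\le0$.
- If $s(v)<0$ even after all switches, make them all. Putting $v$ first in the parent cell would give $s(v)\ge0$.
- Otherwise, stop just before the first switch that makes $s(v)\ge0$.

In each case $v$ has the required property. Later steps do not alter its cells. □

#### Construction and correctness

PROOF OF THEOREM 5: We may assume that $K$ is finite. Indeed, the frames of a given size form a compact space, and (6) and the conditions $\delta_\tau(T)=0$ are closed. The general case therefore follows from the finite intersection property.

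Take a critical function $g$ from Lemma 9. For (a), apply Lemma 11 to $x=0$. For (b), apply Lemma 12 with $D=1$ and $k=2bU$. For (c), apply Lemma 13 with $k=2bU$. In each case we obtain a frame of the required kind with $T(g)=0$. After sorting, it is universal by Lemma 8. □

PROOF OF COROLLARY 6: Here $f_\tau=\rho-\tau a$ is continuous. Its minimal minimizer is $\emptyset$ for sufficiently negative $\tau$ and $V$ for sufficiently large $\tau$. The first argument in the proof of Lemma 9 gives a critical function $g$ with $h_t=f_t$. Its second differences are integers at most $U$, and
$$t_\ell\,a(C_\ell)=\rho(X_\ell)-\rho(X_{\ell-1})\in\mathbb Z.$$
The positive integers $a(C_\ell)$ sum to $\Lambda$, so they take at most $\sqrt{2\Lambda}$ distinct values. Let $D$ be the product of these values. Then $Dg$ is integer-valued and $\log D\le\sqrt{2\Lambda}\log\Lambda$. Since $\Lambda\ge n$, Lemmas 12 and 8 give the result. □

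PROOF OF THEOREM 7: For the first assertion, compactness again lets us assume that $K$ is finite. Apply Lemma 14 to a critical function $g$, and sort all the frames involved. Fix $\tau$, and let $X$ be as in Lemma 8.

For $v\in X$, there is a sorted frame $T'$ that differs from $T$ in at most one order and satisfies $T'(f_\tau)(v)\le T'(g)(v)\le0$. Changing one order changes this coordinate by at most $w_\tau(v)/N$. Hence $T(f_\tau)(v)\le w_\tau(v)/N$. Symmetrically, $T(f_\tau)(v)\ge-w_\tau(v)/N$ for $v\notin X$. Now apply (7).

For the second assertion, take the frame of Theorem 5(a), and move all weight beyond its first $N$ orders to the first order. By (6), $T(f_\tau)(v)$ changes by at most $(1-1/b)^Nw_\tau(v)$. The bound follows from (2). □

### 4.3 Lower bounds

The following bounds apply to arbitrary pairs $(T_1,T_2)$, without the requirement $T_2=T_1^*$. Call a pair *optimal* if $T_1(\rho_\tau)\wedge T_2(\sigma_\tau)$ solves (4) for all $\tau$.

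**Proposition 15** *There are families of problems in which every optimal pair has $T_1$ of size*

(i) *$n$, for unrestricted data, and more than $n/2$, for real data of arity $2$ with $U=1$;*

(ii) *$\Omega(U/\log U)$, for integral problems of arity $2$;*

(iii) *$\Omega(\sqrt{n/\log n})$, in the setting of Corollary 6 with $b=2$, $U=1$, and $a=\mathbf 1$;*

(iv) *$\Omega(n^{1/4})$, for integral problems with $U=1$ and unrestricted arity.*

*Moreover, for each $N$ there is a problem with $w_\tau(V)>0$ in which every pair with $T_1$ of size $N$ has error at least $w_\tau(V)/(4N)$.*

PROOF: In every example, $\rho(X)$ counts the members of a hypergraph that meet $X$. Except in (iii), $K$ is a single point and $\sigma$ is the modular function of a base $x\in\mathbf B(\rho)$. Optimality then forces $T_1(\rho)=x$. Let $\lambda_1,\dots,\lambda_N$ be the weights of $T_1$.

(i) For the single hyperedge $V$, the extreme bases are the unit vectors, so $x=\mathbf 1/n$ needs $n$ orders. For arity $2$, take $n/2$ disjoint edges, with $x=(t_j,1-t_j)$ on the $j$th edge. Choose $t_j\in(0,1)$ so that $1,t_1,\dots,t_{n/2}$ are linearly independent over $\mathbb Q$. All these numbers are subset sums of the weights, so $N>n/2$.

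(ii) For each prime $p\le U$, take a separate edge with multiplicity $p$, and put $x=(1,p-1)$ on it. Then $\langle\alpha_p,\lambda\rangle=1/p$ for some $\alpha_p\in\{0,1\}^N$.

Choose a basis of the span from among these vectors, and a nonzero maximal minor $\beta$ of that basis. Then $|\beta|\le N!$. By Cramer's rule, each $\beta\alpha_p$ is an integer combination of the basis vectors. So $\beta/p$ is an integer combination of reciprocals of the chosen primes, and every prime not chosen divides $\beta$. Consequently,
$$\prod_{p\le U}p\le U^NN!.$$
The product is $e^{\Omega(U)}$, which gives $N=\Omega(U/\log U)$.

(iii) Take a separate path on $p$ vertices for each prime $p\le M$, so that $n=\Theta(M^2/\log M)$. On such a path, a proper subset $X$ meets at least $|X|$ edges. Hence the constant vector $(p-1)/p$ is a base there. Optimality at $\tau=(p-1)/p$ forces $T_1(\rho)$ to equal this vector on the path.

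An end vertex has marginals in $\{0,1\}$, so $1/p$ is a subset sum of the weights. The argument of (ii) gives $N=\Omega(M/\log M)=\Omega(\sqrt{n/\log n})$.

(iv) Take the lines of a projective plane of order $q$, so that $n=q^2+q+1$. Two points lie on just one line, so $U=1$. Spreading the unit of each line evenly over its points shows that $x=\mathbf 1$ is a base.

Suppose that an order gives positive marginals to the points $v_1\prec\dots\prec v_t$. Each $v_j$ lies on a line missing all earlier points. With $s=\lfloor t/2\rfloor$, we obtain $s$ points and $s$ lines with no incidence between them.

The incidence matrix has singular value $q+1$ on the constant vectors, and all its other singular values are $\sqrt q$. Splitting the two indicator vectors into constant and orthogonal parts gives $(q+1)s^2/n\le\sqrt q\,s$. Thus $t\le3n/\sqrt q$. Every point needs a positive marginal in some order, so $N\ge\sqrt q/3$.

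For the last assertion, partition $V$ into hyperedges of size $2N$, and put $x=\mathbf 1/(2N)$. Every width is $1$. On each hyperedge, $T_1(\rho)$ has at most $N$ nonzero coordinates, so $T_1(\rho)\wedge x$ has value at most $1/2$ instead of $1$. The total error is at least $n/(4N)$. □

## 5 Concluding Remarks

For integral problems of fixed arity, the worst-case size of a universal frame is governed, up to logarithmic factors, by the second differences rather than by the number of elements. With bounded degrees, the dependence on $n$ disappears. For unrestricted data the bound $n$ of [6] remains necessary, but $N$ orders give an error of the optimal order $1/N$ relative to the widths.

Two questions remain open. We do not know whether the dependence on $n$ in Theorem 5(b) is necessary, even for $b=2$ and $U=1$. Nor do we know whether integer-valued sequences whose width at every element is bounded have universal frames of bounded size when the arity is unrestricted. The projective planes in Proposition 15 do not decide this, because their widths grow with $n$.
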